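# Participation Maximization with Adaptively Timed Sidebars: The Optimal Ratio for Two or More Panels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forum can raise participation by showing each user $B$ threads in a sidebar. Sun et al. formulated this allocation problem for a prescribed time slot and left the timing open. We let the forum promote each thread in at most one slot, chosen while watching the posts, with threads of all ages competing for the sidebars. For $B\ge2$, known parameters and independently evolving threads, we give a polynomial-time policy that attracts a $1-1/e$ fraction of the participants of the best adaptive policy, up to arbitrarily small errors. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, as we do for all impossibility results, this is optimal even when the slot is prescribed.

The guarantee holds for all bounded monotone submodular utilities accessed by simulation and value queries. In that generality the second panel is necessary: for $B=1$ the best ratio lies between $0.59$ and $0.6154$. Our main tool replaces a submodular function by a separable concave lower bound that preserves its optimal surplus at given prices. The same tool determines the optimal polynomial-time prophet inequality for independent bidders with bounded monotone submodular valuations arriving in a fixed order. Up to a small additive error, the ratio is $1-\omega\approx0.4329$, where $\omega e^\omega=1$.

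## Keywords

participation maximization, sidebar, social welfare maximization, submodularity, optimal stopping, prophet inequality.

## 1. INTRODUCTION

People join an online discussion partly because of who has already joined it. A recommendation can therefore bring in more than the person who receives it. Sun et al. [18] turned this observation into the *participation maximization* problem: fill every user's sidebar with $B$ threads so as to maximize the expected number of participants. They proved that a thread's participation is submodular in the set of users who are shown it. Vondrák's algorithm [20] then gives a $(1-1/e)$-approximation.

In their formulation the promotion slot is an input, and threads opened at different times are separate instances. Their experiments show that the slot matters, and they name its choice as future work. A running forum faces this choice for every thread. It can promote the thread now, or wait to see who posts, and both options use space that other threads want.

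Choosing the slot destroys submodularity, because a thread's utility becomes a maximum over slots. Even for a schedule fixed in advance, the standard approach loses twice. It solves the configuration LP with an approximate demand oracle [19], and then resolves conflicts between threads [22]. The resulting ratio is $(1-1/e)(1-B^Be^{-B}/B!)$, about $0.46$ for $B=2$ and $0.52$ for $B=5$.

We show that the second loss can be avoided. At given prices, a thread's utility can be summarized by one concave curve per user. The curves bound the utility from below everywhere, so conflicts can be resolved user by user, however they are correlated across users. With two or more panels, proportional sharing then retains a $1-1/e$ fraction of every curve.

Our contributions are as follows. Ratios are up to arbitrarily small errors, and hardness assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

*(i)* We compute such curves for any bounded monotone submodular function, using value queries (Theorem 1).

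*(ii)* For independent threads, each promoted at most once, we obtain the optimal ratio $1-1/e$ against the best adaptive policy when $B\ge2$. For $B=1$ we obtain $0.59$, and $0.6154$ is impossible for general submodular utilities (Theorems 2 and 3).

*(iii)* When $B=1$ and independent threads must be served one by one in a fixed order, the optimal ratio against the offline optimum is $1-\omega$ for general submodular utilities (Theorems 2 and 4). The best earlier polynomial-time guarantee we know of is $(1-1/e)/2\approx0.316$ [11].

## 2. RELATED WORK

**Social welfare maximization.** For monotone submodular utilities, $1-1/e$ is achievable with value queries [20] and optimal even for coverage functions [15]. Dobzinski and Schapira [7] obtain this ratio for maxima of additive functions, using demand and XOS queries. Our utilities belong to that class, but their demand queries are NP-hard. Our reductions build on those in [3, 9, 13] and on the perturbation of [10].

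**Relaxations of submodular functions.** Calinescu et al. [5] compare the multilinear extension with a linear relaxation defined by marginal values. Gupta and Levin [12] use a similar comparison to find violated constraints. Theorem 1 uses those constraints together with the tight-set argument of Edmonds [8]. What it adds is a lower bound that remains valid when every coordinate is changed by a different amount.

**Online allocation.** The posted prices of Feldman, Gravin and Lucier [11] retain half the welfare of any given offline algorithm. This gives the optimal ratio $1/2$ when computation is unlimited. Their mechanism is also truthful, which we do not claim for ours. Rounding constraints that hold in expectation follows Alaei [1]. Oliveira, Singh and Singla [16] round item by item for divisible goods with concave utilities.

**Timing.** Decoupling independent processes by prices goes back to Whittle [21]. Simulation algorithms for a single stopping problem appear in [2, 6], and multilevel estimators for nested expectations in [4]. We prove the stopping lemma we need, without claiming priority for it.

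## 3. USER POSTING MODEL

We use the model of [18], with $n$ users, $m$ threads and $T$ slots. Each thread opens at a known time with a post by a virtual user. In each later slot $t$, a user $i$ who has not posted in thread $j$ visits it with probability $\delta_{j,t}$. She reads the unread posts of earlier slots, and a post by $i'$ makes her write with probability $w_{i',i}$. These events are independent, also across threads. Only first posts count.

If an open thread is in a user's sidebar, her visit probability for that slot rises to $\delta^*\ge\delta_{j,t}$. The parameters are known. The forum observes posts but not visits. The posts of some initial slots may be given as input, in which case decisions start after them.

## 4. PARTICIPATION MAXIMIZATION WITH TIMED SIDEBARS

### 4.1 Problem formulation

In each slot, a *policy* looks at all earlier posts and selects some threads that it has not yet promoted. It shows each selected thread $j$ to a set $S_j$ of users, with at most $B$ threads per user in that slot. The objective is the expected total number of participants.

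We solve a more general problem, which we call *timed welfare*. Thread $j$ is a finite Markov chain $H_{j,1},\dots,H_{j,T}$, possibly with exponentially many states. The chains are independent. Each state $h$ records its slot and has a monotone submodular utility $f_h:2^{[n]}\to[0,1]$ with $f_h(\emptyset)=0$. A policy sees the states up to the present. Promoting $j$ to $S_j$ in slot $t$ earns $f_{H_{j,t}}(S_j)$, under the same constraints as above. Let $\mathrm{OPT}$ be the largest expected reward of any policy.

An algorithm can sample initial states and transitions. For a state $h$, it can also sample and evaluate a random monotone submodular $g:2^{[n]}\to[0,1]$ with $g(\emptyset)=0$ and mean $f_h$. A value oracle is the case $g=f_h$. States and values have polynomial length.

**Comparison with social welfare maximization.** The classical problem has $T=B=1$ and deterministic states.

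**Comparison with prophet inequalities.** In the *online variant*, $T=B=1$ and the states are revealed one at a time. The order is fixed beforehand but need not be known. Each $S_j$ must be chosen before the next state is seen, while $\mathrm{OPT}$ remains the expected offline optimum. This models threads with prescribed slots and users who may be approached only once.

### 4.2 Reduction to timed welfare

**Lemma 1.** *Every forum is a timed welfare instance with polynomial-time samplers. A policy's expected participation equals the expected participation without sidebars plus $n$ times its expected reward.*

*Proof.* The state $h$ in slot $t$ is the thread's record of earlier posts. As in [14, 18], draw all randomness in advance. Edge $(i',i)$ is *live* with probability $w_{i',i}$, and each visit is decided by comparing a uniform number with $\delta_{j,t}$ or $\delta^*$.

A user posts exactly when she ends a live path from the virtual user whose members visit in strictly increasing slots. Such a path uses at most one visit in slot $t$. Hence the extra participants gained from $S$ are the union of those gained from its single members. Their number divided by $n$ is a coverage function $g$. Put $f_h=\mathbb E[g\mid h]$. The identity follows by conditioning on the information available at promotion. Later posts in a promoted thread reveal nothing further about other threads.

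It remains to sample given $h$. The event that $h$ occurs is an intersection of one event per user, involving only her visits and incoming edges. So the users remain independent. For a user $i$ who has not posted, the past matters only through whether some poster has a live edge to her. In each slot the probability $\pi$ of this event first becomes $\pi(1-\delta_{j,t})/(1-\pi\delta_{j,t})$, by Bayes' rule. Then $1-\pi$ is multiplied by $1-w_{i',i}$ for each new poster $i'$. The remaining randomness is unconditioned. □

### 4.3 Separable bids

The *multilinear extension* $F(x)$ is the expectation of $f$ on a set containing each $i$ independently with probability $x_i$. For $0<\lambda\le1$ define the concave curve
$$\varphi_\lambda(x)=1-(1-x)^{1/\lambda}.$$
A *bid* consists of values $v_i\ge0$ with $\sum_iv_i\le1$ and loads $\lambda_i\in(0,1]$.

**Theorem 1.** *Let $f$ be a utility as in Section 4.1, let $p\in[0,P]^n$ be prices, and let $\gamma\in(0,1)$. In time polynomial in $n,P,1/\gamma$ one can compute a bid such that, with probability at least $1-\gamma$,*
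$$F(x)\ge\sum_iv_i\varphi_{\lambda_i}(x_i)-\gamma\qquad\text{for all }x\in[0,1]^n,\tag{1}$$
$$\sum_i(v_i-p_i\lambda_i)\ge\max_{O\subseteq[n]}\big(f(O)-p(O)\big)-\gamma.\tag{2}$$

*Proof (Outline).* For fixed loads, we raise the values greedily while maintaining (1). The tight points are closed under coordinatewise maximum, so one of them has all coordinates positive. The marginal values there tell us how to improve the loads. The complete proof is in Appendix A. □

The theorem extends to a maximum of polynomially many given utilities. Apply it to each, and keep the bid with the largest left side of (2), which we call its *surplus*.

## 5. THREAD ALLOCATION ALGORITHMS

We begin with the limits. Recall that $\omega=e^{-\omega}=0.5671\ldots$

**Theorem 2.** *Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves any of the following ratios:*

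*(a) $1-1/e+\varepsilon$ for participation maximization with any fixed $B$, whether the slot is prescribed or free;*

*(b) $0.6154$ for timed welfare with $B=1$, deterministic chains and value oracles;*

*(c) $1-\omega+\varepsilon$ for the online variant, even with explicit coverage utilities.*

*Proof (Outline).* Parts (a) and (c) reduce from maximum coverage. Part (b) hides a balanced schedule in a label cover instance, and hides the best division of users in the oracle. The complete proof is in Appendix B. □

The hard instances have at least inverse-polynomial optimum. Thus the theorem also applies to guarantees with the additive error used below.

**Sharing one sidebar.** For a fixed user and slot, each thread makes a *request* $(v_j,\lambda_j)$, which is the corresponding coordinate of its bid. A thread that does not bid requests $(0,0)$ and is ignored. Let $W$ be the maximum of $\sum_jv_j\varphi_{\lambda_j}(x_j)$ over *shares* $x_j\in[0,1]$ with $\sum_jx_j\le B$. Put $\alpha_B=1-1/e$ for $B\ge2$ and $\alpha_1=0.59$.

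**Lemma 2.** *If the requests are independent and $\sum_j\mathbb E\lambda_j\le B$, then $\mathbb EW\ge\alpha_B\sum_j\mathbb Ev_j$.*

*Proof.* The case $B=1$ is in Appendix C.1. For $B\ge2$, let $\Lambda_j=\sum_{k\ne j}\lambda_k$ and $x_j=\min\{1,B\lambda_j/(\lambda_j+\Lambda_j)\}$. If $x_j<1$, then
$$-\ln(1-x_j)\ge\frac{2x_j}{2-x_j}=\frac{2B\lambda_j}{2\Lambda_j-(B-2)\lambda_j}\ge\frac{B\lambda_j}{\Lambda_j}.$$
Since $re^{-r}\le1/e$, we get $1-\varphi_{\lambda_j}(x_j)\le e^{-B/\Lambda_j}\le\Lambda_j/(eB)$. The last bound also holds when $x_j=1$. Finally, $\Lambda_j$ is independent of request $j$ and has mean at most $B$. □

**The timed allocation algorithm.** A *plan* for a thread watches only that thread and places a bid in at most one slot.

**Algorithm 1** Timed Allocation

```
1: adjust prices for all (slot, user) pairs by gradient steps; at each
   step, a thread's plan is to stop for a near-optimal bid surplus
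2: let each thread independently pick one of its plans at random
3: for each slot do
4:     collect the bids that the plans place in this slot
5:     for each user, independently, do
6:         compute shares attaining W
7:         display at most B threads, with the shares as probabilities
```

**Theorem 3.** *Fix $\varepsilon>0$. For every timed welfare instance and $\eta\in(0,1)$, Algorithm 1 has expected reward at least*
$$(\alpha_B-\varepsilon)\,\mathrm{OPT}-\eta$$
*and runs in time polynomial in $n,m,T,1/\eta$, of degree $O(\varepsilon^{-3})$. If $T=1$ or the chains are deterministic, one may take $\varepsilon=0$, with a fixed degree.*

*Proof (Outline).* By (2), the plans are nearly optimal responses to the prices. Adjusting the prices makes the sidebar constraints hold in expectation. Lemma 2 and (1) then convert bid value into reward. The complete proof is in Appendix C. □

**Corollary.** *Let $B\ge2$ and fix $\varepsilon>0$.*

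*(a) In the forum of Section 3, a policy running in time polynomial in the input size and $1/\eta$ attracts in expectation at least $1-1/e-\varepsilon$ times the participants of the best adaptive policy, minus $\eta$.*

*(b) Suppose every item can go to $B$ distinct agents, and every valuation is a maximum of polynomially many normalized monotone submodular functions, each given by a value oracle. Then welfare has a randomized polynomial-time $(1-1/e-\varepsilon)$-approximation.*

*Proof.* Part (a) follows from Lemma 1. For (b), the algorithm uses utilities only through Theorem 1. Take $T=1$ and scale the largest value to $1$, so that $\mathrm{OPT}\ge1$. □

**Serving threads on arrival.** For the online variant, only the sharing rule changes.

**Theorem 4.** *For the online variant and $\eta\in(0,1)$, expected reward at least $(1-\omega)\mathrm{OPT}-\eta$ is achievable in time polynomial in $n,m,1/\eta$.*

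*Proof (Outline).* Each request receives a fraction of the user's remaining share. The fraction is chosen from the first two moments of that remainder. The complete proof is in Appendix D. □

## 6. DISCUSSION AND CONCLUSION

### 6.1 Discussion

The running times are large polynomials, and we have not run experiments. For $B=1$ the exact ratio of timed welfare remains open. Theorem 2(b) uses general submodular utilities, so it does not exclude $1-1/e$ for forums with one panel. Repeated promotion of a thread lies outside our model.

### 6.2 Conclusion

With two or more panels and one promotion per thread, choosing adaptively when to promote has the same approximation threshold as allocating in a prescribed slot. The separable bids behind this result also give the optimal polynomial-time ratio for the online variant.

## 7. REFERENCES

[1] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 2014.

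[2] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, and A. Saberi. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829, 2026.

[3] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970, 2020.

[4] C. Beck, A. Jentzen, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. Preprint, 2020.

[5] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *Proc. of IPCO*, 2007.

[6] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[7] S. Dobzinski and M. Schapira. An improved approximation algorithm for combinatorial auctions with submodular bidders. In *Proc. of SODA*, 2006.

[8] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

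[9] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[10] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

[11] M. Feldman, N. Gravin, and B. Lucier. Combinatorial auctions via posted prices. In *Proc. of SODA*, 2015.

[12] A. Gupta and R. Levin. The online submodular cover problem. In *Proc. of SODA*, 2020.

[13] M. Kapralov, I. Post, and J. Vondrák. Online submodular welfare maximization: Greedy is optimal. In *Proc. of SODA*, 2013. arXiv:1204.1025.

[14] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *Proc. of KDD*, 2003.

[15] S. Khot, R. Lipton, E. Markakis, and A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica*, 2008.

[16] T. Oliveira, M. Singh, and S. Singla. Philosopher and prophet inequalities for divisible items. arXiv:2607.11742, 2026.

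[17] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory B*, 2000.

[18] T. Sun, W. Chen, Z. Liu, Y. Wang, X. Sun, M. Zhang, and C.-Y. Lin. Participation maximization based on social influence in online discussion forums. Technical Report MSR-TR-2010-142, 2010.

[19] M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.

[20] J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. In *Proc. of STOC*, 2008.

[21] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.*, 1988.

[22] Q. Yan. Mechanism design via correlation gap. In *Proc. of SODA*, 2011.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proc. of ICML*, 2003.

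# APPENDIX

Real arithmetic is carried out to polynomially many bits, and we ignore the exponentially small rounding errors. We use the following bound [23]. On a compact convex set of diameter $\Delta$, projected gradient ascent along adaptively chosen vectors $d^1,\dots,d^R$ of norm at most $\Gamma$ produces points $y^k$ with
$$\frac1R\sum_kd^k\cdot(y-y^k)=O(\Gamma\Delta/\sqrt R)\qquad\text{for every }y\text{ in the set.}\tag{3}$$

## A. PROOF OF THEOREM 1

**Values for fixed loads.** Fix $\lambda$. Let $K=\lceil8/\gamma\rceil$ and $\zeta=\gamma/(8(2nK+1))$. For $z$ in the grid $\{0,1/K,\dots,1\}^n$, put $x(z)_i=1-(1-z_i)^{\lambda_i}$, so that $\varphi_{\lambda_i}(x(z)_i)=z_i$.

Draw polynomially many independent pairs $(g,\xi)$, where $g$ is a sample of $f$ and $\xi$ is uniform in $[0,1)^n$. Let $D(z)$ be the average of $g(\{i:\xi_i<x(z)_i\})$. Then $D(0)=0$, $0\le D\le1$, and
$$D(z\vee z')+D(z\wedge z')\le D(z)+D(z').$$
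By Hoeffding's inequality and a union bound, $|D(z)-F(x(z))|\le\zeta$ on the whole grid, except with exponentially small probability.

Start with $v=0$. For $i=1,\dots,n$, raise $v_i$ as far as possible subject to $v\cdot z\le D(z)$ for all grid points. For each positive value of $z_i$, this requires minimizing a submodular function over a product of chains. Such a product is a ring family, so the minimization takes polynomial time [17].

Step $i$ finds a tight point whose $i$th coordinate is positive. It stays tight, because $v$ only increases and remains feasible. The function $D(z)-v\cdot z$ is nonnegative and submodular, so its zeros are closed under $\vee$. Hence the join $z^*$ of the $n$ points is tight, and all its coordinates are at least $1/K$. Also $\sum_iv_i\le D(\mathbf1)\le1$.

To prove (1), round each $\varphi_{\lambda_i}(x_i)$ down to a grid value $z_i$. Then $x\ge x(z)$, so
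$$F(x)\ge v\cdot z-\zeta\ge\sum_iv_i\varphi_{\lambda_i}(x_i)-1/K-\zeta.$$

**Marginals at the tight point.** Put $x^*=x(z^*)$, $y_i=1-z_i^*$ and
$$d_i=(1-x_i^*)\,\partial_iF(x^*)=y_i^{\lambda_i}\,\partial_iF(x^*).$$
Tightness gives $D(z^*)-D(z^*-e_i/K)\le v_i/K$. Since $F$ is affine in each coordinate,
$$\partial_iF(x^*)\big((y_i+1/K)^{\lambda_i}-y_i^{\lambda_i}\big)\le v_i/K+2\zeta.$$
By concavity, the difference of powers is at least $\frac{\lambda_i}K\,y_i^{\lambda_i}/(y_i+1/K)$. As $y_i+1/K\le1$, we obtain $\lambda_id_i\le v_iy_i+v_i/K+2K\zeta$. Summing and adding $F(x^*)\le v\cdot z^*+\zeta$ gives
$$F(x^*)+\lambda\cdot d\le\sum_iv_i+\gamma/4.$$
The number $d_i\in[0,1]$ is the expected gain from adding $i$ to a random set drawn from $x^*$. Monotonicity and submodularity give $f(O)\le F(x^*)+d\cdot\mathbf1_O$ for every $O$. Therefore
$$f(O)-p(O)-\sum_i(v_i-p_i\lambda_i)\le(d-p)\cdot(\mathbf1_O-\lambda)+\gamma/4.\tag{4}$$

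**Choosing the loads.** Run projected gradient ascent on $\lambda\in[\beta,1]^n$, where $\beta=\gamma/(4n(P+1))$. At each iterate repeat the construction, estimate every $d_i$ within $\gamma/(4n)$ by sampling, and step along the estimate of $d-p$.

Apply (3) at the point $\mathbf1_O\vee\beta\mathbf1$. After polynomially many steps, the bound in (3), the estimation error and the shift by $\beta$ each contribute at most $\gamma/4$. So the right side of (4) averages at most $\gamma$, and the iterate of largest surplus satisfies (2). Polynomially many samples make the total failure probability at most $\gamma$. □

## B. PROOF OF THEOREM 2

Throughout, $\epsilon>0$ is a sufficiently small constant. Each gap below can be detected by running the supposed algorithm repeatedly.

We use Feige's theorem [9] in the form of [13, Section 2]. Given sets $A_{g,a}\subseteq X$, with $g\in[k]$, $a\in\mathbb Z_N$ and $N$ constant, it is NP-hard to distinguish two cases.

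- YES: some choice of one set $A_{g,a_g}$ for each $g$ covers $X$.
- NO: any $\ell\le2k$ sets cover at most a $1-e^{-\ell/k}+\epsilon$ fraction of $X$.

We have replaced $(1-1/k)^\ell$ by $e^{-\ell/k}$, since $k$ may be assumed large.

As in [13], take items $(g,a)$ and utilities $c_j(S)=|\bigcup_{(g,a)\in S}A_{g,a+j}|/|X|$ for $j\in\mathbb Z_N$. In the YES case, the disjoint sets $\{(g,a_g-j):g\in[k]\}$ give every $c_j$ the value $1$. In the NO case, for every $S$ and $r\in(0,1]$,
$$c_j(S)\le1-e^{-r}+e^{-r}(|S|/k-r)+\epsilon.\tag{5}$$
For $|S|\le2k$ this is the tangent bound at $r$. For larger sets the right side exceeds $1$.

### B.1 Part (a)

Let $M=\lceil N/\epsilon\rceil$. The threads are the triples $(j,u,b)\in\mathbb Z_N\times[M]\times[B]$. Let $y$ range over $[M]^{\mathbb Z_N}$, and let $y_{-j}$ omit coordinate $j$. There are three kinds of users:

- a *starter* for each pair $(j,u)$;
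- an *item user* for each $(g,a,y)$;
- $Q$ *audience users* for each $(j,y_{-j},e)$ with $e\in X$.

Starter $(j,u)$ influences $(g,a,y)$ when $y_j=u$. Item user $(g,a,y)$ influences the users $(j,y_{-j},e)$ when $e\in A_{g,a+j}$. These edges have weight $1$. The virtual user influences only starters, with weight $1/2$.

There are three slots, with visit probabilities $1,0,1$, and $\delta^*=1$. The given prefix says that in slot 1, thread $(j,u,b)$ received only the post of starter $(j,u)$. No other starter will post there. Only promotion in slot 2 has any effect. An audience user posts exactly when one of her in-neighbors posted in slot 2.

Let $S_{y,j,b}$ be the set of items $(g,a)$ whose user $(g,a,y)$ is shown thread $(j,y_j,b)$. Posts by audience users in threads with their own index $j$ number
$$Q|X|\sum_y\sum_{j,b}c_j(S_{y,j,b}).$$
Measure participation in units of $Q|X|M^NNB$. An audience user can post in a thread $(j',u,b)$ with $j'\ne j$ only if $u=y_{j'}$. Such posts total at most $N/M\le\epsilon$ units. For polynomially large $Q$, all non-audience posts total at most $\epsilon$ units.

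In the YES case, using the disjoint sets above for every $y$ and $b$ gives at least one unit. In the NO case, $\sum_{j,b}|S_{y,j,b}|\le BkN$ for each $y$. So (5) with $r=1$ bounds participation by $1-1/e+3\epsilon$ units. □

### B.2 Part (b)

We use [3, Proposition 3.2]. An instance is an $h$-uniform hypergraph with maps $\pi_{e,u}:\mathbb Z_L\to[R]$ for each edge $e$ and vertex $u\in e$. For every fixed $h\ge2$ and $\delta>0$, there is a constant $R$ for which it is NP-hard to distinguish two cases.

- YES: some labeling makes all $h$ projections equal on every edge.
- NO: under every labeling, at most a $\delta$ fraction of edges have two equal projections.

**Construction.** Create a *block* of $2Q$ users for each pair $(e,z)$, where $z$ assigns a two-element subset $z_r\subseteq e$ to each $r\in[R]$. Here $Q$ is the size of the given instance. Split each block into two uniformly random halves. Label $a$ of vertex $u$ *wants* block $(e,z)$ if $u\in e$ and $u\in z_{\pi_{e,u}(a)}$.

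The slots are $t\in\mathbb Z_L$, and the threads are pairs $(u,s)$ with $s\in\mathbb Z_L$. In slot $t$, thread $(u,s)$ plays label $t-s$ of $u$. Up to a common scaling, its utility is the sum over wanted blocks of
$$\chi(x,y)=1-\Big(1-\frac{x+y}2\Big)^2+\frac14\max\{0,|x-y|-\epsilon\}^2,$$
where $x,y$ are the fractions it receives of the two halves. Both partial derivatives are nonnegative and nonincreasing in both variables. So the utilities are monotone and submodular.

Dropping the last term gives a *smoothed* instance that does not depend on the halves. A fixed set has $|x-y|>\epsilon$ in a given block with probability at most $2e^{-\epsilon^2Q/2}$. Apply this to the queries and output of a polynomial-time run on the smoothed instance. With probability $1-o(1)$, the run and its output value are the same on the true instance.

**YES case.** For the good labeling $\sigma$, send $(u,s)$ to slot $s+\sigma(u)$. In every slot, every block is wanted by exactly two threads. Giving each a half yields true value at least $2-\epsilon$ per block and slot. A $0.6154$-approximation therefore earns at least $0.6154(2-\epsilon)-o(1)$ per block and slot on the smoothed instance.

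**NO case.** By concavity, a smoothed block wanted by $K\ge1$ threads yields at most $G(K)=2-1/K$. With $G(0)=0$, the function $G$ is increasing and concave.

A schedule gives each vertex a list of labels in each slot. Let $\ell_{t,e}$ be the total length of the lists on edge $e$ in slot $t$. Its average is at most $h$, so at most an $\epsilon$ fraction of pairs $(t,e)$ have $\ell_{t,e}>h/\epsilon$.

Call one of the other pairs *consistent* if two different vertices of $e$ have listed labels with equal projections. Choosing a random label from each list produces such an agreement with probability at least $(\epsilon/h)^2$. Thus consistent pairs form at most a $\delta h^2/\epsilon^2$ fraction of all pairs.

For each remaining pair, labels with the same projection belong to one vertex. For uniform $z$ we then have $K=\sum_rn_rI_r$, where $\sum_rn_r=\ell_{t,e}$ and the $I_r$ are independent Bernoulli$(2/h)$ variables. By concavity, replacing $n_rI_r$ with $n_r$ independent summands cannot decrease $\mathbb EG(K)$. Moreover, $\mathbb EG(\mathrm{Bin}(\ell,2/h))$ is increasing and concave in $\ell$. So the value per block and slot is at most
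$$\mathbb EG(\mathrm{Bin}(h,2/h))+2\epsilon+2\delta h^2/\epsilon^2.$$
As $h\to\infty$, the first term tends to
$$2(1-e^{-2})-e^{-2}\sum_{k\ge1}\frac{2^k}{k\cdot k!}=1.23077\ldots<2\cdot0.6154.$$
Choosing $\epsilon$, then $h$, then $\delta$ separates the two cases. □

### B.3 Part (c)

The users are the $kN$ items. The threads with utilities $c_j$ arrive first. The last thread values every user additively at $\omega/(\epsilon k)$ with probability $\epsilon$, and otherwise has utility zero. A common constant scaling puts all utilities in $[0,1]$.

In the YES case, $\mathrm{OPT}\ge N(1+\omega-\epsilon)$. In the NO case, (5) with $r=\omega$ bounds the expected reward of any online choice by
$$\sum_j\big(1-\omega+\omega(|S_j|/k-\omega)+\epsilon\big)+\frac\omega k\Big(kN-\sum_j|S_j|\Big)=N(1-\omega^2+\epsilon).$$
The quotient tends to $1-\omega$ as $\epsilon\to0$. □

## C. PROOF OF THEOREM 3

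### C.1 Lemma 2 for one panel

For a request $(v,\lambda)$, let $z(\theta)$ be the length of $\{x\in[0,1]:v\varphi_\lambda'(x)>\theta\}$. Filling the panel in order of marginal value gives
$$W=\int_0^\infty\min\Big\{1,\sum_jz_j(\theta)\Big\}\,d\theta.$$
So $W$ is submodular in the collection of requests. Its expectation is therefore concave in the number of independent copies of any one request. By Jensen's inequality, replacing each request by a Poisson$(1)$ number of independent copies cannot increase $\mathbb EW$.

We may thus assume that the requests form a Poisson process whose intensity $\nu$ satisfies $\int\lambda\,d\nu\le1$. Give shares in proportion to $b=3\lambda/(3-\lambda)$, and let $\Lambda$ be the sum of all the $b$'s. By the Mecke formula, the competitors of a request have the law of the whole process. It suffices to show, for each fixed $\lambda$, that
$$\mathbb E\,(1+b/\Lambda)^{-1/\lambda}\le0.41.$$

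We have $\mathbb Ee^{-s\Lambda}=e^{-\kappa(s)}\ge e^{-s}(1+s-\kappa(s))$, where $\kappa(s)=\int(1-e^{-sb})\,d\nu$. For $0<d\le2$, integrating against $e^{-sd}$ gives
$$\mathbb E\frac1{d+\Lambda}\ge\frac1{d+1}+\frac1{(d+1)^2}\Big(1-\int\frac{(d+1)b}{d+1+b}\,d\nu\Big)\ge\frac1{d+1},$$
because the integrand is at most $3b/(3+b)=\lambda$. Equivalently, $\mathbb E[\Lambda/(d+\Lambda)]\le1/(d+1)$.

The convex function $r\mapsto(1+br)^{1/\lambda}$ lies above its tangent at $r=1/2$. This tangent is $A(1+dr)$, where
$$d=\frac6{3+\lambda}\le2,\qquad A=(1+b/2)^{1/\lambda-1}\,\frac{3+\lambda}{6-2\lambda}.$$
Taking $r=1/\Lambda$ bounds the required expectation by $1/(A(1+d))$. Since $\ln(1+b/2)\ge2b/(4+b)\ge\lambda/2$,
$$A(1+d)\ge e^{(1-\lambda)/2}\,\frac{9+\lambda}{6-2\lambda}.$$
The logarithmic derivative of the right side is increasing and vanishes at $\lambda=2\sqrt3-3$. The minimum is $e^{2-\sqrt3}(2+\sqrt3)/2=2.4394\ldots>1/0.41$. □

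### C.2 Stopping one thread

**Lemma 3.** *Consider a finite Markov chain of length $T$ that can be sampled, with observable rewards $Z_t\in[0,1]$ determined by the state. Let $V$ be its optimal stopping value, where never stopping earns $0$. For $\varepsilon,\gamma\in(0,1)$, some randomized stopping rule earns at least $(1-\varepsilon)V-\gamma$ in expectation and takes time $\mathrm{poly}(T)\,(2/\gamma)^{O(\varepsilon^{-3})}$.*

*Proof.* It suffices to lose $O(\varepsilon)V+O(\gamma)$. Replace rewards below $\gamma$ by $0$. Let $\mathbb E_t$ condition on the chain up to $t$, and define
$$Y_t=\sqrt{Z_t},\qquad M_t=\max_{s\ge t}Y_s,\qquad\Psi_t=\mathbb E_tM_t,\qquad r_t=\frac{\mathbb E_t(M_t-M_{t+1})}{\Psi_t}.$$
Here $M_{T+1}=0$, and $r_t=0$ when $Z_t=0$. Then $\mathbb E_t\Psi_{t+1}=(1-r_t)\Psi_t$. *Mark* slot $t$ with probability $\min\{1,\kappa r_t\}$, where $\kappa=2/\varepsilon^3$.

**Marked slots suffice.** Let $t$ be the first slot where $Z_t$ equals the optimal value from $t$ on. This is an optimal stopping time. Condition on the chain up to $t$, and suppose $y=Y_t>0$. Waiting for a reward of at least $u^2$ earns at most $y^2$, so $\Pr(M_t\ge u)\le y^2/u^2$. Integrating gives $\Psi_t\le2y$. By the maximal inequality, $\Psi$ later exceeds $2y/\varepsilon$ with probability at most $\varepsilon$.

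Stop at the first marked $s\ge t$ with $Y_s\ge(1-\varepsilon)y$. Let $A_s$ be the event that this rule has not stopped before $s$, and that $Y_s\ge(1-\varepsilon)y$, $\Psi_s\le2y/\varepsilon$ and $\kappa r_s<1$. The rule stops at most once, so $\mathbb E\sum_s\mathbf1_{A_s}\kappa r_s\le1$. Hence
$$\mathbb E\sum_{s\ge t}\mathbf1_{A_s}(M_s-M_{s+1})=\mathbb E\sum_{s\ge t}\mathbf1_{A_s}r_s\Psi_s\le\frac{2y}{\varepsilon\kappa}=\varepsilon^2y.$$
Suppose the rule never stops and $\Psi$ stays at most $2y/\varepsilon$. Then $A_s$ holds whenever $Y_s\ge(1-\varepsilon)y$. The sum then includes every decrease of $M$ until $M$ falls below $(1-\varepsilon)y$, so it is at least $\varepsilon y$. This has probability at most $\varepsilon$. The rule therefore earns at least $(1-2\varepsilon)(1-\varepsilon)^2Z_t$.

**There are few marks.** Let $N_t$ count the marks before $t$. The process $\Psi_t(1+1/\kappa)^{N_t}$ is a supermartingale, since $(1-r_t)(1+r_t)\le1$. At a marked slot, $\Psi_t\ge\sqrt\gamma$. So more than $D$ marks occur with probability at most $\gamma^{-1/2}(1+1/\kappa)^{-D}$. This is at most $\gamma$ for some $D=O(\kappa\log(2/\gamma))$.

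When $Z_t>0$ we have $\Psi_t\ge\sqrt\gamma$. Polynomially many simulations then estimate $r_t$ within $\gamma/(\kappa T)$, with failure probability $\gamma/T$. Marking with these estimates changes the law of the marked chain by at most $2\gamma$ in total variation. We may therefore work with the chain observed at its first $D$ estimated marks, padded with zero rewards. Its transitions can be sampled in polynomial time.

**Solving the short problem.** Its values satisfy $U_0=0$ and $U_d(x)=\max\{Z(x),Q_d(x)\}$. Here $Q_d(x)=\mathbb EU_{d-1}(x')$ for a random successor $x'$. Set $\hat U_{d,k}=0$ if $d=0$ or $k=0$. Otherwise set $\hat U_{d,k}=\max\{Z,\hat Q_{d,k}\}$, where
$$\hat Q_{d,k}(x)=\sum_{l=1}^k\Big[\text{average of }16^{k-l}\text{ independent copies of }\hat U_{d-1,l}(x')-\hat U_{d-1,l-1}(x')\Big].$$
By induction, both estimators have root mean square error at most $7^d2^{-k}$. Indeed, the bias telescopes to at most $7^{d-1}2^{-k}$, and term $l$ has standard deviation at most $3\cdot7^{d-1}2^{-l}4^{-(k-l)}$. The number of transitions sampled is at most $6^d32^k$, because
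$$\sum_l16^{k-l}(1+2\cdot6^{d-1}32^l)\le6^d32^k.$$
Choose the least $k$ with $2^k\ge7^DD/\gamma$. With $d$ marks left, including the present one, stop if $Z\ge\hat Q_{d,k}$. Each decision loses at most $\mathbb E|\hat Q_{d,k}-Q_d|\le\gamma/D$. The rule samples $2^{O(D)}\gamma^{-5}$ transitions. □

### C.3 Prices

Call a bid *valid* if it satisfies (1) for the state in which it is placed.

**Lemma 4.** *For fixed $\varepsilon$, independent plans can be computed and run in time polynomial in $n,m,T,1/\gamma$ so that, with probability at least $1-\gamma$ over their computation:*

- *the expected load on every user in every slot is at most $B$;*
- *the expected total value of the bids is at least $(1-\varepsilon)\mathrm{OPT}-3\gamma$;*
- *each plan places an invalid bid with probability at most $\gamma$.*

*Proof.* Let $P=m(m+2)/\gamma$ and take prices $p\in[0,P]^{T\times n}$, with sum $|p|$. Let $V_j(p)$ be the optimal stopping value of chain $j$ for the rewards $\max_O(f_{H_{j,t}}(O)-p_t(O))$.

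Any policy uses sidebar space of total price at most $B|p|$. Given the other chains and the policy's coins, the promotion time of $j$ is a stopping time of chain $j$. Hence
$$\mathrm{OPT}\le B|p|+\sum_jV_j(p).$$

Extend each state by a bid computed with Theorem 1 at prices $p_t$. Let $Z_t$ be the positive part of its surplus. The plan stops according to Lemma 3 and places the bid if its surplus is positive. Use tolerance $\gamma/(m(T+2))$ in both subroutines, which also gives the third claim.

Let $A(p)$ be the expected total value of these plans, and $L(p)$ their vector of expected loads. By (2) and Lemma 3,
$$A(p)-p\cdot L(p)\ge(1-\varepsilon)\sum_jV_j(p)-\gamma\ge(1-\varepsilon)\mathrm{OPT}-B|p|-\gamma.$$
Run projected gradient ascent on $p$ along $L(p)-B\mathbf1$, estimated by simulating the plans. Let $\bar A$ and $\bar L$ be the averages over the iterates. With polynomially many steps and samples, (3) gives, with probability at least $1-\gamma$,
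$$\bar A\ge(1-\varepsilon)\mathrm{OPT}+p\cdot(\bar L-B\mathbf1)-2\gamma\qquad\text{for all }p\in[0,P]^{T\times n}.$$
Taking $p=0$ bounds the value. Taking one coordinate equal to $P$ and the others $0$, and using $\bar A\le m$, gives $\bar L\le(B+\gamma/m)\mathbf1$.

Each thread now independently chooses a uniformly random iterate's plan, and abstains with probability $\gamma/m$. This brings the expected loads down to at most $B$ and loses at most $\gamma$ in value. □

If $T=1$ or the chains are deterministic, a thread can compare all its bids directly. Lemma 3 is then unnecessary, and $\varepsilon=0$ is allowed.

### C.4 Completing the proof

The plans ignore the allocation, so the requests for each user and slot satisfy Lemma 2. Compute the shares by concave maximization, within additive error $\gamma$.

To fill a sidebar, lay intervals of lengths $x_j$ end to end. Display the threads whose intervals meet $\xi+\mathbb Z$, for a uniform $\xi\in[0,1)$. This selects at most $B$ threads, and selects $j$ with probability $x_j$.

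Users are rounded independently. Given all states and bids, a promoted thread therefore earns the multilinear extension of its utility at its vector of shares. By (1), Lemma 2 and Lemma 4, the expected reward is at least
$$\alpha_B(1-\varepsilon)\mathrm{OPT}-O((m+nT)\gamma).$$
Choose $\gamma$ so that the last term is at most $\eta$. □

## D. PROOF OF THEOREM 4

Put $\alpha=1-\omega$.

**Lemma 5.** *Suppose independent requests with known laws and $\sum_j\mathbb E\lambda_j\le1$ arrive in a fixed order. Shares with total at most $1$ can be assigned online so that $\mathbb E[\varphi_{\lambda_j}(x_j)\mid v_j,\lambda_j]\ge\alpha$ whenever $\lambda_j>0$.*

*Proof.* For $\lambda\le1/2$ let $\psi_\lambda=\varphi_\lambda$. For $\lambda>1/2$ let $\psi_\lambda(x)=1-(1-x)(1-\theta x)$, where $\theta=1/\lambda-1$. Then $\psi_\lambda$ is increasing and $x\le\psi_\lambda(x)\le\varphi_\lambda(x)$. Also $\psi_\lambda(x)/x$ is convex. It equals $\lambda^{-1}\int_0^1(1-tx)^{1/\lambda-1}dt$ in the first case and is affine in the second.

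**The rule.** Let $R$ be the share remaining before the current thread. Define the deterministic numbers
$$M=\mathbb ER,\qquad\mu=\mathbb ER^2/M,\qquad a=\alpha\mu/M,\qquad\rho=-\ln(1-a).$$
Since $M\le\mu\le1$, we have $\alpha\le a\le\alpha/M$. Write
$$\ell(b)=\frac b{-\ln(1-b)}=\int_0^1(1-b)^t\,dt.$$
Let $s$ be the expected load still to come, including the current thread. While $s>0$, we maintain $M>\alpha$ and
$$(M-\alpha)\,\ell(a)\ge\alpha s.\tag{6}$$
Initially $M=1$, $a=\alpha$ and $\rho=\omega=1-\alpha$, so this holds.

For a request of load $\lambda$, put $z=\psi_\lambda^{-1}(a)$ and $k=z/\mu$, and assign the share $kR$. With no request, put $z=k=0$. The rule is feasible because $k\le a/\mu=\alpha/M<1$. The remainder $R$ is independent of the request. Jensen's inequality under the density $R/M$ gives
$$\mathbb E\psi_\lambda(kR)\ge M\,\psi_\lambda(k\mu)/\mu=\alpha.$$

**The cost of one request.** With $c=7/15$, we claim
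$$z+cz^2\le\lambda\rho.\tag{7}$$
For $\lambda\le1/2$ this follows from $\lambda\rho=-\ln(1-z)$. Otherwise $(1-z)^2\le1-a\le\omega$, so $z>0.24$. Then
$$\rho=-\ln(1-z)-\ln(1-\theta z)\ge(1+\theta)z+\Big(\frac{1+\theta^2}2+0.08\Big)z^2\ge(1+\theta)(z+cz^2).$$
The last step uses $\theta^2/2-c\theta\ge-c^2/2$ and $c+c^2/2<0.58$. This proves (7).

**The invariant.** Primes denote quantities after the current thread. Suppose $s'=s-\mathbb E\lambda>0$. By independence,
$$M'=M(1-\mathbb Ek)=M-\frac\alpha a\,\mathbb Ez,\qquad a'-a=\frac{a\operatorname{Var}k}{(1-\mathbb Ek)^2}.$$
By (6) and (7), $M'-\alpha\ge\alpha s'/\ell(a)>0$. Thus $1-a'\ge(M'-\alpha)/M'>0$.

The binomial series gives $\ell(b)\le1-b/2-b^2/12$. For $b\in[a,a']$ we have $b>0.4$, and $\ell$ is decreasing, so
$$-\ell'(b)=\ell(b)\,\frac{\ell(b)-(1-b)}{b(1-b)}\le\frac{c\,\ell(a)}{1-a'}.$$
Also $\operatorname{Var}k\le(1-\mathbb Ek)\,\mathbb Ek^2$, because $0\le k\le1$. Combining these bounds and using $a\le\mu$,
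$$(M'-\alpha)\big(\ell(a)-\ell(a')\big)\le c\,\ell(a)M'(a'-a)\le c\,\ell(a)Ma\,\mathbb Ek^2\le c\,\ell(a)\,\frac\alpha a\,\mathbb Ez^2.$$
Since $\ell(a)/a=1/\rho$, we conclude from (6) and (7) that
$$(M'-\alpha)\,\ell(a')\ge(M-\alpha)\,\ell(a)-\frac\alpha\rho\,\mathbb E(z+cz^2)\ge\alpha s'.\qquad\square$$

**Proof of the theorem.** Compute plans by Lemma 4 with $T=B=1$ and $\varepsilon=0$. The laws of the requests can only be sampled, so we estimate them. For a large integer $K$, round loads up to multiples of $1/K$. This preserves (1), since $\varphi_\lambda$ decreases in $\lambda$.

For each thread and user, estimate the law of the rounded load within total variation $1/K$ by a law of full support. Each user's estimated total load is at most $1+2m/K$. Discarding every request independently with probability $2m/K$ brings it to at most $1$.

For each user, run the rule of Lemma 5 for the estimated laws. The rule uses only the laws of past threads, so it need not know the order. It stays feasible, since $k<1$. The true law of each remainder is within $m/K$ in total variation of its estimated law. So every retained request obtains expected curve value at least $\alpha-m/K$.

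If a user is still unassigned, give her to the current thread with probability $k$. Conditional on all states and requests, each thread receives her with probability equal to its share, independently across users. By (1), the expected reward is at least $\alpha\,\mathrm{OPT}-O(m\gamma+m^2/K)$, including the failure probabilities of the estimates. Polynomially large $K$ and $1/\gamma$ make this error at most $\eta$. □
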